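# A SHORT CONVERGENCE PROOF FOR SEMISMOOTH NEWTON METHODS FOR THE LORENTZ EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pan proved that, under certain Schur complement conditions, two semismooth Newton methods for the eigenvalue problem over a product of Lorentz cones converge locally quadratically. We give a short, self-contained proof for both methods at once. Euler's identity supplies a null vector of the linearized problem. It follows that, at a zero of either Newton system, all elements of the B-subdifferential are nonsingular exactly when one rank condition holds. The conditions of Chen and Pan imply this rank condition. The same null vector shows that their conditions are in fact never satisfied. The rank condition, by contrast, holds at every solution for almost every matrix.

*2020 Mathematics Subject Classification.* 90C33, 49M15, 65K05.

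*Key words and phrases.* Lorentz eigenvalue, semismooth Newton method, Euler's identity, bordered matrix.

## 1. INTRODUCTION

Let $K=K^{n_1}\times\cdots\times K^{n_r}\subseteq\mathbb R^n$ be a product of Lorentz cones
$$K^m=\{(t,s)\in\mathbb R\times\mathbb R^{m-1}: t\ge\|s\|\}.$$
Given $A\in\mathbb R^{n\times n}$, the *Lorentz eigenvalue problem* asks for $\lambda\in\mathbb R$ and $x\ne0$ with
$$x\in K,\qquad Ax-\lambda x\in K,\qquad \langle x,Ax-\lambda x\rangle=0. \tag{1.1}$$
Seeger and Torki [16] studied the set of such $\lambda$. Adly and Seeger [2] applied semismooth Newton methods to cone-constrained eigenvalue problems, and Adly and Rammal [1] considered a further reformulation for Lorentz cones.

Chen and Pan [6] applied Newton's method to the natural equation and the normal equation of (1.1). Their main result [6, Theorem 4.8] gives conditions for local quadratic convergence. Its proof follows the technique of Kanzow, Ferenczi and Fukushima [9]. It sorts the blocks of a solution into six classes, refines these into twelve, and proves a separate nonsingularity criterion for each method. It then invokes strong semismoothness and a theorem of Qi [12]. We know of no other proof.

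The proof below rests on homogeneity. Solutions of (1.1) come in rays, so the linearized problem has a known null vector. Once that vector is written down, nonsingularity for both methods is a dimension count, and no classification of the blocks of the solution is needed. The outcome is a rank condition (R) that is necessary and sufficient for nonsingularity at a zero of either system (Theorem 4.2). The theorem of Chen and Pan follows (Theorem 4.3).

The null vector also shows that the hypotheses of [6, Theorem 4.8] hold at no solution, so that theorem is vacuously true (Remark 4.4). Our result does not depend on this defect. Theorem 4.2 has the same conclusions under a hypothesis that holds for almost every $A$. In addition, Remark 4.5 obtains nonsingularity from the original hypotheses without using their inconsistency.

The ingredients are known. Euler's identity for the projection appears in [4, Lemma 5] and, for general cones, in [3, Theorem 2.1]. The dimension count is the classical bordering argument; see Keller [10] and, for ordinary eigenvalues, Peters and Wilkinson [11]. The substitution that links the two methods is a linear form of the one behind Robinson's normal map [14]. Our contribution is to combine these for (1.1).

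Sections 2 and 3 prove the standard facts about the projection and Newton's method, which [6] takes from the literature. Section 4 contains the new argument. Section 5, which is not needed for that argument, tests the rank condition, and Section 6 concludes.

We write $\Pi$ for the projection onto $K$. The vector $e\in\mathbb R^n$ has every block equal to $(1,0,\dots,0)$, and $\operatorname{tr}(x)=2e^Tx$. Thus $\operatorname{tr}(x)>0$ on $K\setminus\{0\}$. A square matrix $L$, symmetric or not, is *positive semidefinite* if $h^TLh\ge0$ for all $h$. For a locally Lipschitz map $F$, the *B-subdifferential* $\partial_BF(p)$ is the set of limits of $F'(p^k)$ along sequences $p^k\to p$ of points of differentiability.

## 2. PRELIMINARIES

For a single cone, let $\Omega_0=-K$, $\Omega_1=K$ and $\Omega_2=\mathbb R^n\setminus(K\cup-K)$. The usual formula for the projection [7] says that $\Pi=P_j$ on $\Omega_j$, where for $z=(t,s)$
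$$P_0(z)=0,\qquad P_1(z)=z,\qquad P_2(z)=\tfrac12(t+\|s\|)(1,\bar s),\quad \bar s=s/\|s\|.$$
Each $P_j$ is smooth near $\overline{\Omega}_j\setminus\{0\}$ and agrees with $\Pi$ on that set. Differentiation gives
$$P_2'(z)=\frac12\begin{bmatrix}1\\ \bar s\end{bmatrix}\begin{bmatrix}1\\ \bar s\end{bmatrix}^T+\frac{t+\|s\|}{2\|s\|}\begin{bmatrix}0&0\\0&I-\bar s\bar s^T\end{bmatrix}. \tag{2.1}$$

The next lemma holds for any $r$. Part (b) is the estimate that underlies the strong semismoothness of $\Pi$; see [5].

**Lemma 2.1.**

(a) *Every $V\in\partial_B\Pi(z)$ is symmetric, has its eigenvalues in $[0,1]$, and satisfies $Vz=\Pi(z)$.*

(b) *For fixed $z^*$ and $z\to z^*$, uniformly in $V\in\partial_B\Pi(z)$,*
$$\rho:=\Pi(z)-\Pi(z^*)-V(z-z^*)=O(\|z-z^*\|^2).$$

(c) *If $C$ is a matrix and $C\Pi$ is differentiable at $z$, then its derivative there is $CV$ for some $V\in\partial_B\Pi(z)$.*

*Proof.* Since $\Pi$ acts on each block separately, we may assume $r=1$.

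Each $\Omega_j$ is either open or convex with nonempty interior. So a derivative at $z\in\Omega_j$, if it exists, is determined by the values of the map on $\Omega_j$. Also $P_j'(z)\in\partial_B\Pi(z)$, as one sees by approaching $z$ from the interior of $\Omega_j$. This proves (c), and shows that $\Pi'=P_j'$ at every point of $\Omega_j$ where $\Pi'$ exists.

By (2.1), these derivatives are symmetric with eigenvalues in $[0,1]$. Differentiating $\Pi(\tau z)=\tau\Pi(z)$ at $\tau=1$ gives $\Pi'(z)z=\Pi(z)$. Taking limits proves (a).

If $z^*=0$, then $\rho=0$ by (a). Let $z^*\ne0$ and let $z$ be close to $z^*$. A sequence defining $V$ has a subsequence in one $\Omega_j$, so $z\in\overline\Omega_j$ and $V=P_j'(z)$. A small ball around $z^*$ meets only those $\overline\Omega_j$ that contain $z^*$. Hence $\rho=P_j(z)-P_j(z^*)-P_j'(z)(z-z^*)$, and Taylor's theorem gives (b). $\square$

The graph of $\partial_B\Pi$ is closed by definition, and its values are bounded by (a). Consequently,
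$$\text{if } z^k\to z \text{ and } V_k\in\partial_B\Pi(z^k), \text{ then a subsequence of } (V_k) \text{ converges to some } V\in\partial_B\Pi(z). \tag{2.2}$$

## 3. SEMISMOOTH NEWTON METHODS

With $w=(x,y,\lambda)$ and $\omega=(z,\lambda)$, the two systems of [6] are
$$\Phi(w)=\begin{pmatrix}x-\Pi(x-y)\\ Ax-\lambda x-y\\ \operatorname{tr}(x)-1\end{pmatrix}=0,\qquad
\Psi(\omega)=\begin{pmatrix}z-\Pi(z)+(A-\lambda I)\Pi(z)\\ \operatorname{tr}(z)-1\end{pmatrix}=0.$$
For $F=\Phi$ or $F=\Psi$, the method is
$$p^{k+1}=p^k-H_k^{-1}F(p^k),\qquad H_k\in\partial_BF(p^k). \tag{3.1}$$
It is *locally quadratically convergent* at a zero $p^*$ if there is a constant $\kappa$ with the following property. For every $p^0$ close enough to $p^*$ and every choice of the $H_k$, the iterates are defined, tend to $p^*$, and satisfy $\|p^{k+1}-p^*\|\le\kappa\|p^k-p^*\|^2$.

**Proposition 3.1.** *The sets $\partial_B\Phi(w)$ and $\partial_B\Psi(\omega)$ consist, respectively, of the matrices*
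$$\begin{bmatrix}I-V&V&0\\ A-\lambda I&-I&-x\\ 2e^T&0&0\end{bmatrix},\qquad
\begin{bmatrix}I-V+(A-\lambda I)V&-\Pi(z)\\ 2e^T&0\end{bmatrix} \tag{3.2}$$
*with $V\in\partial_B\Pi(z)$, where $z=x-y$ in the first case.*

*Proof.* Applying the chain rule where $\Pi$ is differentiable and taking limits shows that all these matrices occur. Conversely, every Jacobian of $\Phi$ or $\Psi$ has the form (3.2). Indeed, if $\Phi$ is differentiable at $w$, then $\Pi$ is differentiable at $x-y$. For $\Psi$, use Lemma 2.1(c) with $C=A-(1+\lambda)I$. By (2.2), limits of Jacobians have the same form. $\square$

The next proposition is the standard argument of [12, 13], written out for these two maps.

**Proposition 3.2.** *Let $F\in\{\Phi,\Psi\}$ and $F(p^*)=0$. If all elements of $\partial_BF(p^*)$ are nonsingular, then (3.1) is locally quadratically convergent at $p^*$.*

*Proof.* By (2.2) and (3.2), the matrices $H\in\partial_BF(p)$ have uniformly bounded inverses for $p$ near $p^*$. Otherwise some sequence of them would tend to a singular element of $\partial_BF(p^*)$.

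With $\rho$ as in Lemma 2.1(b), the vector $F(p)-F(p^*)-H(p-p^*)$ equals
$$\begin{pmatrix}-\rho\\ (\lambda-\lambda^*)(x-x^*)\\ 0\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}(A-(1+\lambda)I)\rho+(\lambda-\lambda^*)(\Pi(z)-\Pi(z^*))\\ 0\end{pmatrix}.$$
Both are $O(\|p-p^*\|^2)$. Therefore
$$p^{k+1}-p^*=-H_k^{-1}\big[F(p^k)-F(p^*)-H_k(p^k-p^*)\big]=O(\|p^k-p^*\|^2).$$
In a small enough ball around $p^*$, each step at least halves the error, and the claim follows by induction. $\square$

## 4. CONVERGENCE RESULTS

Fix a solution $(\lambda^*,x^*)$ of (1.1), and put
$$B=A-\lambda^*I,\quad y^*=Bx^*,\quad z^*=x^*-y^*,\quad w^*=(x^*,y^*,\lambda^*),\quad \omega^*=(z^*,\lambda^*).$$
For $v\in K$ we have $\langle z^*-x^*,v-x^*\rangle=-\langle y^*,v\rangle\le0$, so $\Pi(z^*)=x^*$. Thus $\Phi(w^*)=0$ exactly when $\operatorname{tr}(x^*)=1$, and $\Psi(\omega^*)=0$ exactly when $\operatorname{tr}(z^*)=1$.

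For $V\in\partial_B\Pi(z^*)$ and $c\in\mathbb R^n$, define
$$N=N_V=I-V+BV,\qquad M_c=\begin{bmatrix}N&-x^*\\ 2c^T&0\end{bmatrix}.$$
At $\omega^*$, the second matrix in (3.2) is $M_e$. The first reduces to the same shape.

**Proposition 4.1.** *At $w^*$, the first matrix in (3.2) is nonsingular if and only if $M_{Ve}$ is.*

*Proof.* For a null vector $(\xi,\eta,\mu)$, the first block row reads $\xi=V(\xi-\eta)$. Its solutions are $(\xi,\eta)=(Vh,Vh-h)$, parametrized bijectively by $h=\xi-\eta\in\mathbb R^n$. The remaining rows then read $Nh-\mu x^*=0$ and $2e^TVh=0$. $\square$

Lemma 2.1(a) now supplies the null vector:
$$Vz^*=x^*,\qquad Nz^*=z^*-x^*+y^*=0. \tag{4.1}$$
Here $z^*\neq0$ because $x^*\ne0$. Our hypothesis is
$$\operatorname{rank}\,[\,N_V\ \ x^*\,]=n\quad\text{for every }V\in\partial_B\Pi(z^*). \tag{R}$$
It is unchanged when $x^*$ is multiplied by a positive number.

**Theorem 4.2.** *Let $(\lambda^*,x^*)$ solve (1.1).*

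(a) *All elements of $\partial_B\Phi(w^*)$ are nonsingular if and only if (R) holds.*

(b) *All elements of $\partial_B\Psi(\omega^*)$ are nonsingular if and only if (R) holds and $\operatorname{tr}(z^*)\ne0$.*

(c) *Assume (R). If $\Phi(w^*)=0$, then the method for $\Phi$ is locally quadratically convergent at $w^*$. If $\Psi(\omega^*)=0$, then the method for $\Psi$ is locally quadratically convergent at $\omega^*$.*

*Proof.* The matrix $M_c$ can be nonsingular only if its first $n$ rows $[\,N\ \ {-x^*}\,]$ have rank $n$. In that case their kernel is a line, which by (4.1) is spanned by $(z^*,0)$. Hence $M_c$ is nonsingular if and only if
$$\operatorname{rank}\,[\,N\ \ x^*\,]=n\quad\text{and}\quad c^Tz^*\ne0.$$
The choice $c=e$ gives (b). For $c=Ve$ we have $c^Tz^*=e^Tx^*>0$, so Proposition 4.1 gives (a). Part (c) follows from Proposition 3.2. $\square$

We next state the hypotheses of Chen and Pan. Given $V\in\partial_B\Pi(z^*)$, choose an orthonormal basis in which $V=\operatorname{diag}(0,D,I)$, with $D$ diagonal and its diagonal entries in $(0,1)$. Label the three blocks $\alpha,\beta,\gamma$, and use these subscripts for the blocks of $B$, $e$ and $x^*$ in this basis. Empty matrices count as nonsingular and positive semidefinite. Whenever the inverses exist, set
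$$E=I-D+B_{\beta\beta}D,\qquad S=B_{\beta\beta}-B_{\beta\gamma}B_{\gamma\gamma}^{-1}B_{\gamma\beta},\qquad T=B_{\gamma\gamma}-B_{\gamma\beta}DE^{-1}B_{\beta\gamma},$$
$$\delta=e_\gamma^TB_{\gamma\gamma}^{-1}x^*_\gamma,\qquad f=B_{\beta\gamma}B_{\gamma\gamma}^{-1}x^*_\gamma-x^*_\beta,\qquad g^T=e_\gamma^TB_{\gamma\gamma}^{-1}B_{\gamma\beta}-e_\beta^T.$$
Conditions (a), (b) of [6, Theorem 4.4] and conditions (a), (a′), (b) of [6, Theorem 4.6] are, in this order:

- **(A1)** $B_{\gamma\gamma}$ is nonsingular and $S$ is positive semidefinite.
- **(A2)** $\delta\ne0$ and $fg^T/\delta$ is positive semidefinite.
- **(B1)** $E$ and $T$ are nonsingular.
- **(B1′)** $B_{\gamma\gamma}$ and $I-D+SD$ are nonsingular.
- **(B2)** $e^TN^{-1}x^*\ne0$.

In [6], the requirement that they hold for every $V$ is expressed through partitions of index sets. The matrices $Q_\beta,Q_\gamma$ there are the corresponding parts of our basis, and $D^a_\beta=I-D$, $D^b_\beta=D$.

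**Theorem 4.3** (Chen and Pan [6, Theorems 4.4, 4.6 and 4.8]).

(a) *Suppose $\Phi(w^*)=0$ and every $V\in\partial_B\Pi(z^*)$ satisfies (A1) and (A2). Then all elements of $\partial_B\Phi(w^*)$ are nonsingular, and the method for $\Phi$ is locally quadratically convergent at $w^*$.*

(b) *Suppose $\Psi(\omega^*)=0$ and every $V\in\partial_B\Pi(z^*)$ satisfies (B2) and one of (B1), (B1′). Then the same conclusions hold for $\Psi$ at $\omega^*$.*

*Proof.* In the chosen basis,
$$N=\begin{bmatrix}I&*&*\\ 0&E&B_{\beta\gamma}\\ 0&B_{\gamma\beta}D&B_{\gamma\gamma}\end{bmatrix}.$$
Each of (B1) and (B1′) says that a diagonal block of the lower right corner and its Schur complement are nonsingular. So each gives $\operatorname{rank}N=n$. Moreover, $D^{-1}-I$ is positive definite, so
$$I-D+LD=(D^{-1}-I+L)D\ \text{ is nonsingular for every positive semidefinite }L. \tag{4.2}$$
Hence (A1) implies (B1′). In every case (R) holds, and Theorem 4.2 applies. $\square$

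For symmetric $A$, [6, Theorem 4.6] offers two alternatives to (B1) and (B1′). One is (A1). The other asks that $B_{\beta\beta}$ be positive semidefinite and $T$ nonsingular, which implies (B1) by (4.2). Both are therefore covered.

**Remark 4.4.** Each of (A1), (B1) and (B1′) makes $N$ nonsingular, whereas $Nz^*=0$ by (4.1). Thus *none of these conditions holds at any solution of (1.1), for any $V$ or any scaling of $x^*$*. For instance, if $x^*\in\operatorname{int}K$, they require $A-\lambda^*I$ to be invertible although $Ax^*=\lambda^*x^*$.

In particular, the theorems of [6] also hold as literally stated, for a solution that has not been normalized to give a zero of $\Phi$ or $\Psi$. Condition (R) repairs them by letting the column $x^*$ supply the missing rank.

**Remark 4.5.** Theorem 4.3 can also be proved without (4.1), by a calculation valid for arbitrary $B$, $e$ and $x^*$. Under the hypotheses of part (b),
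$$\det M_e=2\det N\cdot e^TN^{-1}x^*\neq0.$$
For part (a), delete the $\alpha$ rows and columns of $M_{Ve}$, which does not change the determinant, and pivot on $B_{\gamma\gamma}$. The Schur complement is
$$\begin{bmatrix}I-D+SD&f\\ -2g^TD&2\delta\end{bmatrix}.$$
Pivoting on $2\delta$ gives
$$\det M_{Ve}=2\delta\,\det B_{\gamma\gamma}\,\det\!\big(I-D+(S+fg^T/\delta)D\big),$$
which is nonzero by (4.2). Propositions 4.1 and 3.2 finish the proof. This is a condensed form of the eliminations in [6].

## 5. TESTING THE RANK CONDITION

**5.1. Interior eigenvectors.** If $x^*\in\operatorname{int}K$, then $y^*=0$, $V=I$ and $N=B$. Condition (R) says that $\ker B=\mathbb Rx^*$ and $x^*\notin\operatorname{range}B$. This is the classical requirement that $\lambda^*$ be an algebraically simple eigenvalue of $A$.

**5.2. Lyapunov transformations.** Condition (R) can hold where $\Pi$ is not differentiable. Let $K=K^n$ with $n\ge2$, and let
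$$A=\begin{bmatrix}a&b^T\\ b&aI\end{bmatrix},\qquad b\ne0,\qquad \bar b=b/\|b\|.$$
This class was tested numerically in [6]. For either sign, $\lambda^*=a\pm\|b\|$ and $x^*=\frac12(1,\pm\bar b)$ solve (1.1), with $y^*=0$ and $\operatorname{tr}(x^*)=\operatorname{tr}(z^*)=1$.

By (2.1), $\partial_B\Pi(z^*)=\{I,\,I-qq^T\}$, where $q=(1,\mp\bar b)/\sqrt2$. The matrix $B$ is symmetric, has kernel $\mathbb Rx^*$, and has $q$ as an eigenvector. The matrix $N$ is either $B$, or $B$ with the eigenvalue at $q$ replaced by $1$. In both cases its range is $(x^*)^\perp$, so (R) holds. Both methods are therefore locally quadratically convergent at these solutions.

**5.3. General transformations.** The next result uses a transversality argument of a kind familiar in complementarity theory; compare [15].

**Proposition 5.1.** *For Lebesgue almost every $A\in\mathbb R^{n\times n}$, condition (R) holds at every solution of (1.1).*

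*Proof.* We use the following case of the parametric transversality theorem [8, Chapter 2, §3]. Let $Y$ be a smooth manifold and $G:Y\times\mathbb R^m\to\mathbb R^n$ a smooth submersion. Then, for almost every $a\in\mathbb R^m$, the derivative of $G(\cdot,a)$ is surjective at each of its zeros.

Partition each $\mathbb R^{n_i}$ into $\{0\}$, $\pm\operatorname{int}K^{n_i}$, $\pm(\operatorname{bd}K^{n_i}\setminus\{0\})$ and the open remainder. The products of these pieces form finitely many smooth manifolds $X$, each invariant under positive scaling. On each $X$, the map $\Pi$ is smooth and vanishes either everywhere or nowhere. Where it vanishes nowhere,
$$G(z,\lambda,A)=z-\Pi(z)+(A-\lambda I)\Pi(z)$$
is a submersion on $X\times\mathbb R\times\mathbb R^{n\times n}$, because its derivative in $A$ is already surjective.

Fix $A$ outside the resulting finite union of null sets. A solution of (1.1) gives a zero $(z^*,\lambda^*)$ of $G(\cdot,\cdot,A)$ with $z^*$ in one such $X$. The derivative there maps $T_{z^*}X\times\mathbb R$ onto $\mathbb R^n$, and by homogeneity it annihilates $(z^*,0)$. Hence $\dim X=n$, so $X$ is open and $\partial_B\Pi(z^*)$ has a single element $V$. The surjective derivative is $[\,N_V\ \ {-x^*}\,]$, which proves (R). $\square$

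Every solution can be scaled so that $\operatorname{tr}(x^*)=1$. The scaling $\operatorname{tr}(z^*)=1$ is available only if $\operatorname{tr}(z^*)>0$, and this is a real restriction. For example, let $K=K^2$ and $A(x_1,x_2)=(2x_2,-2x_1)$. Skew-symmetry forces $\lambda^*=0$, and the two cone constraints force $x^*=\tau(1,1)$ with $\tau>0$. Then $z^*=\tau(-1,3)$ has negative trace, so no solution yields a zero of $\Psi$.

## 6. CONCLUSIONS

The identity $N_Vz^*=0$ reduces the local analysis of both methods to the rank condition (R). At a zero of either system, (R) is equivalent to nonsingularity of the whole B-subdifferential and implies local quadratic convergence. Neither symmetry of $A$ nor strict complementarity is required.

This contains the theorem of Chen and Pan and replaces its unsatisfiable hypotheses by one that holds for almost every matrix. For such a matrix, the natural equation method is locally quadratically convergent at every solution scaled to $\operatorname{tr}(x^*)=1$. The same holds for the normal equation method at every solution that can be scaled to $\operatorname{tr}(z^*)=1$.
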